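# THE MATRIX-VECTOR COMPLEXITY OF THE PSEUDOSPECTRAL ABSCISSA AND PSEUDOSPECTRAL RADIUS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard global algorithms for the ε-pseudospectral abscissa and radius of an $n\times n$ matrix $A$ use dense decompositions, while the iterations designed for large sparse matrices may stop at a local maximizer. We study how many products with $A$ and $A^*$ the global problem requires. Let $\|A\|\le1$, let $\varepsilon,\eta\in(0,1]$, and put $\ell=\log(e/(\varepsilon\eta))$. We give randomized algorithms that, in exact arithmetic, approximate either quantity to additive accuracy $\eta$ with $\eta^{-1}(\varepsilon+\eta)^{-1/2}\log n$ products, up to a power of $\ell$. Nothing is assumed about multiplicities, conditioning, or starting points. We also prove that no randomized adaptive algorithm improves this count by more than a power of $\ell$, provided that $\eta\le(C\ell)^{-C}$ and $n\ge\eta^{-C}$ for an absolute constant $C$. In this range the optimal exponent of $1/\eta$ is therefore $3/2$ when $\varepsilon\le\eta$. The upper bound rests on a second-order estimate for the resolvent at a rightmost point of the pseudospectrum. The lower bound rests on a proof that searches at different frequencies cannot share their products.

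**Key words.** pseudospectrum, pseudospectral abscissa, pseudospectral radius, global optimization, Lanczos method, query complexity, sparse matrix

**AMS subject classifications.** 15A18, 65F15, 68Q17

## 1. Introduction

The decay of solutions of $\dot x=Ax$ is governed by the largest real part of an eigenvalue of $A$, and that of $x_{k+1}=Ax_k$ by the largest modulus. When $A$ is nonnormal or uncertain, one needs this information for all nearby matrices as well [TE05]. For $A\in\mathbb C^{n\times n}$ and the spectral norm, the eigenvalues of the matrices within distance ε of $A$ form the ε-pseudospectrum
$$\Lambda_\varepsilon(A)=\{z\in\mathbb C:\ \sigma_{\min}(zI-A)\le\varepsilon\}.$$
The *pseudospectral abscissa* and *pseudospectral radius* are
$$\alpha_\varepsilon(A)=\max\{\operatorname{Re}z:z\in\Lambda_\varepsilon(A)\},\qquad \rho_\varepsilon(A)=\max\{|z|:z\in\Lambda_\varepsilon(A)\}.$$

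Both maximization problems are nonconvex. The criss-cross algorithms [BLO03, MO05, BM19] solve them globally, using dense eigenvalue problems of order $2n$. Guglielmi and Overton [GO11] made large sparse problems accessible with an iteration on rank-one perturbations of $A$. They observed that it typically costs a constant times as much as computing the spectral abscissa or radius. They also showed by example that it can miss the global maximizer. Later methods based on differential equations [GL11], subspace projection [KV14], and perturbation theory [AM25] are likewise local; see [NP26] for a recent survey. One can obtain a global answer by applying the Lanczos method to $\sigma_{\min}(zI-A)$ on a grid, but the resulting cost bound grows like a power of $1/\varepsilon$.

Our aim is to find the true cost of a global answer when $A$ is accessed through *products* $x\mapsto Ax$ and $x\mapsto A^*x$. Let $\|A\|\le1$ and $\varepsilon,\eta\in(0,1]$. We show that the number of products needed for additive accuracy $\eta$, in exact arithmetic, is
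$$\frac{\log n}{\eta\sqrt{\varepsilon+\eta}}\qquad\text{up to powers of}\qquad \ell=\log\frac{e}{\varepsilon\eta}.\tag{1.1}$$
The upper bound holds for every such matrix. In particular, for fixed accuracy the running time is nearly linear in the size of a sparse matrix and polylogarithmic in $1/\varepsilon$. The lower bound applies to all randomized adaptive algorithms, provided that $\eta\le(C\ell)^{-C}$ and $n\ge\eta^{-C}$.

The closest antecedent of our algorithm is the time-reversal power method of Wahlberg, Barenthin Syberg, and Hjalmarsson [WSH10], which estimates the $H_\infty$ norm of a stable system from a finite Toeplitz section. Tu, Boczar, and Recht [TBR17], building on work of Böttcher and Grudsky, bounded the section length for stable scalar systems in terms of the stability margin. We need a bound that is uniform in $A$ and includes unstable shifts. Our lower bound follows Simchowitz, El Alaoui, and Recht [SER18] in planting a random vector and limiting the growth of its overlap with the queries. Other lower bounds in this model reduce to a bound on the depth of a block Krylov space [CDLLN23, DEM26]. Here the depth must be multiplied by a number of frequencies, although only one vector is planted.

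Section 2 contains the resolvent estimates. The algorithm is described in section 3 and analyzed in section 4, where Theorem 4.2 gives the upper bound. Section 5 studies a testing problem for random matrices, which section 6 encodes in a pseudospectrum to obtain the lower bound, Theorem 6.3. Section 7 proves both bounds for the radius. It also shows that the constant cost ratio observed in [GO11] cannot be a worst-case guarantee for the radius.

## 2. Basic results and an assumption

We write $R(z)=(zI-A)^{-1}$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

*Assumption* 2.1. We have $n\ge2$, $\|A\|\le1$, and $\varepsilon,\eta\in(0,1]$, and arithmetic is exact.

This is assumed throughout for the input matrix. It gives $\alpha_\varepsilon\in[-1,2]$ and $\rho_\varepsilon\in[\varepsilon,2]$. Since $\sigma_{\min}(zI-A)$ is 1-Lipschitz in $z$, for every $\delta\ge0$ we have
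$$\sigma_{\min}(zI-A)\ge\varepsilon-\delta\quad\text{if }\operatorname{Re}z\ge\alpha_\varepsilon-\delta\text{ or }|z|\ge\rho_\varepsilon-\delta.\tag{2.1}$$

**LEMMA 2.1.** *If $\operatorname{Re}z\ge\alpha_\varepsilon+\eta$, then $\sigma_{\min}(zI-A)\ge\varepsilon(1+\eta/6)$. If $|z|\ge\rho_\varepsilon$, then $\sigma_{\min}(zI-A)\ge\varepsilon|z|/\rho_\varepsilon$.*

*Proof.* We have $\|R(z)\|\le1/\varepsilon$ for $\operatorname{Re}z\ge\alpha_\varepsilon$, and $\|R(z)\|\le1/2\le1/(2\varepsilon)$ for $\operatorname{Re}z\ge\alpha_\varepsilon+4$. The three-lines theorem gives $\|R(z)\|\le2^{-\eta/4}/\varepsilon$ for $\operatorname{Re}z\ge\alpha_\varepsilon+\eta$, and $2^{\eta/4}\ge1+\eta/6$. The second claim is the maximum principle for $zR(z)$, which is analytic at infinity. ∎

We shall use the following form of the bounded real lemma [HP86].

**LEMMA 2.2.** *If $\sigma_{\min}(zI-A_0)\ge\varepsilon$ for all $\operatorname{Re}z\ge0$, then there is a Hermitian $P\succ0$ with $A_0^*P+PA_0+\varepsilon(P^2+I)\preceq0$.*

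The point of the next result is that the remainder is proportional to the first derivative $s$, whatever its size.

**THEOREM 2.3.** *Let $\lambda$ be a rightmost point of $\Lambda_\varepsilon(A)$, and let $u,v$ be unit vectors with $(\lambda I-A)v=\varepsilon u$ and $(\lambda I-A)^*u=\varepsilon v$. Put $g(z)=\varepsilon v^*R(z)u$ and $s=u^*v/\varepsilon$. Then $s>0$, and for $\operatorname{Re}z>\alpha_\varepsilon-\varepsilon$,*
$$|g(z)-1+s(z-\lambda)|\le\frac{s\,|z-\lambda|^2}{\operatorname{Re}z-\alpha_\varepsilon+\varepsilon}.\tag{2.2}$$

*Proof.* Apply Lemma 2.2 to $A_0=A-\alpha_\varepsilon I$. Since $\lambda-\alpha_\varepsilon$ is imaginary, evaluating the matrix inequality at $v$ gives $\varepsilon\|Pv-u\|^2\le0$. Hence $Pv=u$ and $u^*v=v^*Pv>0$.

Let $x=R(z)v$. Because $P^2+I\succeq2P$,
$$(\operatorname{Re}z-\alpha_\varepsilon+\varepsilon)\,x^*Px\le\operatorname{Re}x^*P(zI-A)x=\operatorname{Re}x^*Pv.$$
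Two applications of the Cauchy–Schwarz inequality in the inner product defined by $P$ yield
$$|u^*R(z)v|=|v^*Px|\le\frac{u^*v}{\operatorname{Re}z-\alpha_\varepsilon+\varepsilon}.$$
Finally, $\varepsilon R(z)u=v-(z-\lambda)R(z)v$ and $\varepsilon v^*R(z)=u^*-(z-\lambda)u^*R(z)$. Therefore
$$g(z)=1-s(z-\lambda)+\varepsilon^{-1}(z-\lambda)^2u^*R(z)v.\qquad∎$$

The positivity of $u^*v$ is the optimality condition of [GO11, Lemma 2.7]. Here the singular value need not be simple.

## 3. A global algorithm

We compare a trial value $r\in[-1,2]$ with $\alpha_\varepsilon$ by computing a single singular value that accounts for the whole half-plane $\operatorname{Re}z\ge r$. Let $C_0$ be a sufficiently large absolute constant, let $S$ be the lower shift matrix of order $N$, and set
$$N=\Big\lceil\frac{C_0\ell}{\sqrt{\eta(\varepsilon+\eta)}}\Big\rceil,\qquad D=8(I+S)(I-S)^{-1},\qquad L_r=(rI+D)\otimes I-I\otimes A.\tag{3.1}$$
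Multiplying by $(I-S)\otimes I$ shows that $L_rx=b$ is solved by
$$x_t=x_{t-1}+R(r+8)\,(b_t-b_{t-1}-16x_{t-1}),\qquad x_0=b_0=0.\tag{3.2}$$
Systems with $L_r^*$ are solved by the same recurrence run backward, with $A^*$ in place of $A$.

We replace $R(r+8)$ by the first $\nu=\lceil C_0\ell\rceil$ terms of its Neumann series. This sum is exactly $((r+8)I-\widetilde A)^{-1}$ for a matrix with $\|\widetilde A-A\|\le13\cdot7^{-\nu}\le\varepsilon\eta/100$. The modified recurrence therefore solves exactly with a matrix $\widetilde L_r$ such that
$$|\sigma_{\min}(\widetilde L_r)-\sigma_{\min}(L_r)|\le\varepsilon\eta/100.\tag{3.3}$$

**ALGORITHM GPSA.** Given a failure probability $p\in(0,1)$, set $a=-1$ and $b=2$. While $b-a>\eta$:

1. Set $r=(a+b)/2$.
2. Regard $\widetilde L_r^{-*}\widetilde L_r^{-1}$ as a real symmetric matrix of order $2Nn$. Take $\lceil C_0\eta^{-1/2}\log(2Nn\ell/p)\rceil$ Lanczos steps from a uniformly random unit vector, and let $\vartheta$ be the largest Ritz value.
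3. If $\vartheta^{-1/2}\le\varepsilon(1+\eta/10)$, set $a=r$. Otherwise set $b=r$.

Return $a-\eta$.

## 4. Global error analysis

For a matrix function $F(\zeta)=\sum_iF_i\zeta^i$, write $F(S)=\sum_iS^i\otimes F_i$. This is a finite section of multiplication by $F$, so $\|F(S)\|\le\sup_{|\zeta|<1}\|F(\zeta)\|$ when $F$ is analytic in the disk. Identify polynomials of degree less than $N$ with their coefficient vectors. If $F$ is analytic on the closed disk, then
$$(\psi\otimes v)^*F(S)(\varphi\otimes u)=\int\overline\psi\,\varphi\;v^*Fu,\tag{4.1}$$
where the integral is the mean over the unit circle.

We use two classical test vectors. The first is the geometric pseudo-eigenvector of a triangular Toeplitz matrix [RT92]:
$$\psi=(\zeta_0^{N-1},\dots,\zeta_0,1)^T,\qquad(S-\zeta_0I)\psi=-\zeta_0^Ne_1.\tag{4.2}$$
The second, for $|\zeta_0|=1$, is the sine window:
$$\psi(\zeta)=\sum_{t=1}^{N-1}\sin\frac{\pi t}N\,(\zeta/\zeta_0)^{t-1},\qquad\|(\zeta-\zeta_0)\psi\|\le\frac\pi N\|\psi\|.\tag{4.3}$$

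**THEOREM 4.1.** *Let $r\in[-1,2]$.*

(i) *If $r\ge\alpha_\varepsilon+\eta$, then $\sigma_{\min}(L_r)\ge\varepsilon(1+\eta/6)$.*

(ii) *If $r\le\alpha_\varepsilon-\eta$, then $\sigma_{\min}(L_r)\le\varepsilon(1+\eta/30)$.*

*Proof.* We have $L_r^{-1}=F(S)$ with $F(\zeta)=R(z(\zeta))$ and $z(\zeta)=r+8(1+\zeta)/(1-\zeta)$. This map takes the disk onto $\operatorname{Re}z>r$, so (i) follows from Lemma 2.1.

For (ii), take $\lambda,u,v,g,s$ from Theorem 2.3 and put $\delta=\alpha_\varepsilon-r\ge\eta$. For $\mu\ne-8$ we have
$$z(\zeta)-r-\mu=(\mu+8)\frac{\zeta-\zeta_0}{1-\zeta},\qquad\zeta_0=\frac{\mu-8}{\mu+8}.\tag{4.4}$$

Suppose first that $\delta\ge\varepsilon/4$, so that $\delta^2\ge\eta(\varepsilon+\eta)/5$. Take $\mu=\lambda-r$. Then $|\mu+8|\le12$ and $1-|\zeta_0|^2=32\delta/|\mu+8|^2$, which gives $|\zeta_0|\le e^{-\delta/9}$. For the vector (4.2),
$$L_r(\psi\otimes v)=(D-\mu I)\psi\otimes v+\varepsilon\,\psi\otimes u .$$
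By (4.4), $\|(D-\mu I)\psi\|\le12\sqrt Ne^{-\delta N/9}$, which is at most $\varepsilon\eta/30$ for large $C_0$. Since $\|\psi\|\ge1$, this proves (ii).

Suppose now that $\delta<\varepsilon/4$. Then $\eta<\varepsilon$, so $N\ge40/\sqrt{\varepsilon\eta}$, and $F$ is analytic on the closed disk by (2.1). Take $\mu=\mathbf i\operatorname{Im}\lambda$, so that $|\zeta_0|=1$ and $|\mu+8|\le9$. On the unit circle write $z(\zeta)=r+\mu+\mathbf i\omega$. By (2.2),
$$\operatorname{Re}g(z(\zeta))\ge1+s\Big(\delta-\frac{4(\delta^2+\omega^2)}{3\varepsilon}\Big)\ge1+\frac{2s}3\Big(\eta-\frac{2\omega^2}\varepsilon\Big).$$
Let $\psi$ be the window (4.3) and put $\varphi=(1-\zeta)\psi$. Since $|1-\zeta_0|\ge16/9$, we have $\|\varphi\|\ge(16/9-\pi/N)\|\psi\|\ge\|\psi\|$. By (4.4),
$$\int\omega^2|\varphi|^2\le\frac{81\pi^2}{N^2}\|\psi\|^2\le\frac{\varepsilon\eta}2\|\varphi\|^2.$$
Thus $\operatorname{Re}\int g(z(\zeta))|\varphi|^2\ge\|\varphi\|^2$, and (4.1) gives $\varepsilon\|L_r^{-1}\|\ge1$. ∎

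**THEOREM 4.2.** *Under Assumption 2.1, Algorithm GPSA run with $\eta/3$ in place of $\eta$ returns a number that never exceeds $\alpha_\varepsilon(A)$. With probability at least $1-p$, this number is at least $\alpha_\varepsilon(A)-\eta$. The algorithm uses at most*
$$\frac{C\ell^3}{\eta\sqrt{\varepsilon+\eta}}\,\log\frac{2n\ell}{\eta p}\tag{4.5}$$
*products, and $O(n)$ further operations per product.*

*Proof.* It suffices to show that the algorithm as stated has error at most $3\eta$. We always have $\vartheta^{-1/2}\ge\sigma_{\min}(\widetilde L_r)$. By Theorem 4.1(i) and (3.3), the assignment $a=r$ can occur only if $r<\alpha_\varepsilon+\eta$.

For a real positive definite matrix of order $d$, the largest Ritz value after $j$ Lanczos steps from a random unit vector has relative error greater than $\tau$ with probability at most $1.648\sqrt d\,e^{-\sqrt\tau(2j-1)}$ [KW92]. Take $\tau=\eta/30$. With probability at least $1-p$, all the $O(\ell)$ bisection steps then satisfy $\vartheta^{-1/2}\le(1+\eta/30)\sigma_{\min}(\widetilde L_r)$. Since
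$$(1+\eta/30)(1+\eta/30+\eta/100)\le1+\eta/10,$$
Theorem 4.1(ii) shows that $b=r$ then occurs only if $r>\alpha_\varepsilon-\eta$. At termination, $a-\eta\le\alpha_\varepsilon\le b+\eta\le a+2\eta$.

Each Lanczos step uses $O(N\ell)$ products and $O(N\ell n)$ other operations. This gives (4.5). ∎

## 5. A hard testing problem

In the following problem, a hidden vector is fixed by an orthogonal matrix and is weakly visible in one of $M$ Gaussian matrices.

**DEFINITION 5.1.** *Let $m\le d$ and $\theta\ge1$. Under $\mathbb P_0$, the matrix $U$ is Haar distributed on $O(d)$, the matrices $Z_1,\dots,Z_M\in\mathbb R^{m\times d}$ are standard Gaussian, and all are independent. Under $\mathbb P_j$, $1\le j\le M$, we first draw independent uniform unit vectors $v\in\mathbb R^d$ and $u\in\mathbb R^m$. Then $U$ is Haar distributed among the orthogonal matrices with $Uv=v$, the $Z_l$ are drawn as before, and $\theta\sqrt m\,uv^T$ is added to $Z_j$.*

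We need Carleman's inequality for nilpotent matrices and include its short proof.

**LEMMA 5.2.** *If $X$ is nilpotent, then $\|(I-X)^{-1}\|\le\exp\big((1+\|X\|_F^2)/2\big)$.*

*Proof.* Since $\operatorname{tr}X=0$ and $\det(I-X)=1$, the singular values of $I-X$ satisfy $\sum_i(\sigma_i^2-1-\log\sigma_i^2)=\|X\|_F^2$. Every term is nonnegative, so $-1-\log\sigma_{\min}^2\le\|X\|_F^2$. ∎

**THEOREM 5.3.** *Consider a randomized adaptive algorithm that makes at most $T$ products of real vectors with the matrices $U,U^T,Z_l,Z_l^T$, at most $Q$ of them with $U$ or $U^T$. Put $\beta=\theta^2\sqrt{m/d}$ and $\Theta=\max\{T,\theta,d/m\}$. There is an absolute constant $C$ such that, if*
$$\beta\le\tfrac12,\qquad m\ge(2\Theta)^C,\qquad Q\le\frac{M\log m}{800\beta^2},$$
*then $\frac1M\sum_{j=1}^M\mathbb P_j(\text{output }0)\ge\mathbb P_0(\text{output }0)-\frac1{10}$.*

*Proof.* We may fix the random seed of the algorithm. We work in $\mathbb R^d\oplus\mathbb R^m$ and put $w=(v,u)$. The orthogonal projector onto a subspace $E$ is $\Pi_E$, and $a\lesssim b$ means $a\le C'\Theta^{C'}b$ for an absolute constant $C'$.

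*(i) The conditional laws.* At step $t$ the algorithm chooses one of the $2M+2$ matrices, called the *type* of the step, and a unit query $q_t$. By linearity we may assume that $q_t$ is orthogonal to earlier queries of the same type. For types $U$ and $U^T$ we may also assume that it is orthogonal to earlier responses of the transposed type.

Let $p_t\in\{d,m\}$ be the dimension of the target space. Let $V_t$ be the subspace of the target space orthogonal to earlier queries of the transposed type and, for types $U$ and $U^T$, also to earlier responses of the same type. For these two types the response $y_t$ is the product itself, which lies in $V_t$. For the other types, the component of the product orthogonal to $V_t$ is already known. We then let $y_t$ be its projection onto $V_t$, divided by $\sqrt{p_t}$.

Fix $j\ge1$. Set $\lambda_t=1$ for types $U,U^T$, $\lambda_t=\theta$ for type $Z_j$, $\lambda_t=\theta\sqrt{m/d}$ for type $Z_j^T$, and $\lambda_t=0$ otherwise. Under $\mathbb P_j$, given $w$ and the past, a response of Gaussian type has the law
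$$y_t=p_t^{-1/2}g+\lambda_t\langle w,q_t\rangle\Pi_{V_t}w,\tag{5.1}$$
where $g$ is standard Gaussian in $V_t$. A response of type $U$ or $U^T$ has the law
$$y_t=a\widehat v+\sqrt{1-a^2}\,y',\qquad\widehat v=\frac{\Pi_{V_t}w}{\|\Pi_{V_t}w\|},\qquad a=\frac{\langle w,q_t\rangle}{\|\Pi_{V_t}w\|},\tag{5.2}$$
where $y'$ is a uniform unit vector in $V_t\cap\widehat v^\perp$. Under $\mathbb P_0$ the responses are, respectively, $p_t^{-1/2}g$ and a uniform unit vector in $V_t$.

Let $E_t$ be the span of $q_1,y_1,\dots,y_{t-1},q_t$. Applying Gram–Schmidt to $q_1,y_1,q_2,y_2,\dots$ gives vectors $f_1,e_1,f_2,e_2,\dots$, where a dependent vector gives zero. The prior law of $w$ is invariant under $O(d)\times O(m)$, and (5.1), (5.2) are equivariant under the subgroup fixing $E_t$ pointwise. By induction, the conditional law of $w$ is invariant under the subgroup fixing all earlier queries and responses. In particular, $\mathbb E_j\langle w,f_t\rangle^2\le2/m$.

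*(ii) Estimates for one step.* Call step $t$ *good* if $\|\Pi_{E_t}w\|\le m^{-1/3}$. The complement of $V_t$ in the target space lies in $E_t$. Hence at a good step
$$|\langle w,q_t\rangle|\le m^{-1/3},\qquad\|\Pi_{E_t}\Pi_{V_t}w\|\le m^{-1/3},\qquad1-m^{-2/3}\le\|\Pi_{V_t}w\|^2\le1.$$
Substitute these bounds in (5.1) and (5.2), and use $\dim E_t\le2T$. This shows that each of
$$\|\Pi_{E_t}y_t\|,\qquad\big|\|y_t\|-1\big|,\qquad|\langle w,y_t\rangle-\lambda_t\langle w,q_t\rangle|$$
has conditional mean $\lesssim m^{-1/2}$. So does $\|y_t-e_t\|$, which is at most twice the first quantity plus the second. By Markov's inequality there is an event $\Omega$, with $\mathbb P_j(\Omega^c)\lesssim m^{-1/20}$, on which $|\langle w,f_t\rangle|\le m^{-9/20}$ at all steps and
$$\|y_t-e_t\|\le m^{-9/20},\qquad|\langle w,e_t\rangle-\lambda_t\langle w,q_t\rangle|\le m^{-9/20}\tag{5.3}$$
at all good steps.

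*(iii) Good steps carry little information.* Given the past, the laws of $y_t$ under $\mathbb P_0$ and $\mathbb P_j$ are both invariant under the subgroup fixing $E_t$. Their total variation distance therefore equals that between the laws of the pair $(\Pi_{E_t}y_t,\ \|y_t-\Pi_{E_t}y_t\|)$. We claim that, conditionally on any $w$ for which the step is good, the latter distance is $\lesssim m^{-1/6}$.

In case (5.1) the two components are independent. The first is Gaussian with variance $1/p_t$ in each direction of $E_t\cap V_t$, and $w$ shifts its mean by at most $\theta m^{-2/3}$. This contributes $\lesssim m^{-1/6}$. The square of the second, multiplied by $p_t$, is a $\chi^2$ variable with more than $m/2$ degrees of freedom and noncentrality $\lesssim m^{1/3}$. Under either law it is the sum of a central $\chi^2$ variable with one degree of freedom fewer and an independent nonnegative term of mean $\lesssim m^{1/3}$. The central variable has a unimodal density bounded by $Cm^{-1/2}$, so this component also contributes $\lesssim m^{-1/6}$.

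In case (5.2) the first component determines the second. The projection of a uniform unit vector in $\mathbb R^r$ onto a fixed subspace of dimension $i$ is within total variation distance $Ci/r$ of $N(0,I/r)$ [DF87]. Put $r=\dim V_t$ and $x=\Pi_{E_t}\widehat v$. Up to an error $CT/d$, the two laws on $E_t\cap V_t$ are then
$$N(0,I/r)\qquad\text{and}\qquad N\big(ax,\ (1-a^2)(I-xx^T)/(r-1)\big).$$
Since $|a|,\|x\|\le2m^{-1/3}$, their distance is $\lesssim m^{-1/6}$. This proves the claim.

By convexity, the distance between the two laws of $y_t$ given the past is
$$\lesssim m^{-1/6}+\mathbb P_j(\text{step }t\text{ is not good}\mid\text{past}).\tag{5.4}$$

*(iv) A budget shared by the hypotheses.* Let $\Gamma_{ts}=\langle q_t,e_s\rangle$, except that $\Gamma_{ts}=0$ if one of the two steps has type $U$ and the other has type $U^T$. This matrix is strictly lower triangular. Its rows of any one type form a contraction, because those queries are orthonormal and we have only set columns to zero.

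Use the subscript $U$ for the steps of types $U,U^T$, and the subscripts $j+$ and $j-$ for those of types $Z_j$ and $Z_j^T$. Define
$$F_j=(I-\Gamma_{UU})^{-1}\Gamma_{U,j-}.$$
We claim that every transcript satisfies
$$\sum_{j=1}^M\|F_j\|_F^2\le Q.\tag{5.5}$$
The matrix $\Gamma_{UU}$ is the direct sum of two nilpotent contractions, one for each type. Let $X$ be one of them and put $W=(I-X)^{-1}$. By the contraction property, the rows of that type contribute at most
$$\operatorname{tr}\big(W(I-XX^T)W^T\big)=\operatorname{tr}(W+W^T-I)$$
to (5.5). As $W$ has unit diagonal, this is the number of steps of that type. The claim follows.

Let $\Phi_j(t)$ be $\|F_j\|_F^2$ computed from the steps before $t$. By triangularity it is nondecreasing in $t$. For our fixed $j$, *stop* the algorithm before the first step with $\Phi_j(t)>20Q/M$.

*(v) On $\Omega$, every step before stopping is good.* We use induction on $t$. Let $b_s=\langle w,e_s\rangle$ for $s<t$. By (5.3), the entries with $\lambda_s=0$ have modulus at most $m^{-9/20}$. So do the inner products that were set to zero in $\Gamma$, since there the query is orthogonal to the response. Expanding each $q_s$ in the Gram–Schmidt basis, we obtain from (5.3)
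$$\begin{aligned}
b_U&\approx\Gamma_{UU}b_U+\Gamma_{U,j-}b_{j-},\\
b_{j+}&\approx\theta\,(\Gamma_{j+,U}b_U+\Gamma_{j+,j-}b_{j-}),\\
b_{j-}&\approx\theta\sqrt{m/d}\;\Gamma_{j-,j+}b_{j+},
\end{aligned}$$
where $\approx$ denotes equality up to an error of norm $\lesssim m^{-9/20}$. The last two relations give $b_{j-}\approx\beta Bb_U$, where
$$B=(I-\beta\,\Gamma_{j-,j+}\Gamma_{j+,j-})^{-1}\Gamma_{j-,j+}\Gamma_{j+,U},\qquad\|B\|\le2.$$
Since $\|(I-\Gamma_{UU})^{-1}\|\le T$, the first relation becomes $(I-\beta F_jB)b_U\approx0$. The matrix $F_jB$ is strictly lower triangular, so Lemma 5.2 gives
$$\|(I-\beta F_jB)^{-1}\|\le\exp\big(\tfrac12+40\beta^2Q/M\big)\le2m^{1/20}.$$
Hence $\|b\|\lesssim m^{-2/5}$. Since $\|\Pi_{E_t}w\|^2=\|b\|^2+\sum_{s\le t}\langle w,f_s\rangle^2$ and $m\ge(2\Theta)^C$, step $t$ is good.

*(vi) Conclusion.* Sum (5.4) over the steps before stopping and use (v). The stopped transcripts under $\mathbb P_0$ and $\mathbb P_j$ are at total variation distance $\lesssim m^{-1/20}$, which is at most $1/20$. Therefore
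$$\mathbb P_j(\text{output }0)\ge\mathbb P_0(\text{output }0)-\mathbb P_0\big(\|F_j\|_F^2>20Q/M\big)-\tfrac1{20}.$$
By (5.5), the subtracted probability averages to at most $1/20$ over $j$. ∎

We now put this result in the form needed for pseudospectra.

**COROLLARY 5.4.** *There are absolute constants $c,C$ with the following property. Let $K\ge1$, $0<\gamma\le cK^{-4}$, and $d\ge(M/\gamma)^C$. Put $m=\lceil\sqrt\gamma\,d\rceil$, $\theta=120\sqrt K$, and*
$$H=\tfrac18(2I-U-U^T),\qquad Y_l=\tfrac1{60}\sqrt{\gamma/m}\;Z_l,$$
*so that $0\preceq H\preceq I/2$. Under each $\mathbb P_j$, with probability at least $0.99$, we have $\|Y_l\|^2\le\sqrt\gamma$ for all $l$, together with*
$$Y_l^TY_l\preceq H+\gamma I\ \text{ for all }l\qquad\text{if }j=0,\tag{5.6}$$
$$Hv=0,\quad K\gamma\le\|Y_jv\|^2\le9K\gamma,\quad\|Y_lv\|^2\le\gamma\ \ (l\ne j)\qquad\text{if }j\ge1.\tag{5.7}$$
*Suppose an algorithm multiplies each of $H,Y_l,Y_l^T$ by at most $cM\log d/(K^2\sqrt\gamma)$ complex vectors. Then it cannot output $0$ with probability at least $0.6$ under $\mathbb P_0$ and at most $0.4$ under every other $\mathbb P_j$.*

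*Proof.* The last assertion follows from Theorem 5.3, because $\beta^2\le CK^2\sqrt\gamma$ and $\Theta\le CM^2\gamma^{-1/2}\log d$.

For a standard Gaussian $m\times d$ matrix $Z$ and a fixed $B$,
$$\|ZB\|\le\|B\|_F+2\sqrt m\,\|B\|\tag{5.8}$$
holds except with probability $e^{-m/2}$ [HMT11, section 10]. Taking $B=I$ and $B=v$ gives the bound on $\|Y_l\|$ and (5.7).

For (5.6), put $\tau=1-\sqrt\gamma$. Then $(I-\tau U)^T(I-\tau U)\preceq8(H+\gamma I)$. The Fourier series of the Poisson kernel gives
$$\operatorname{tr}(H+\gamma I)^{-1}\le\frac8{\sqrt\gamma}\Big(d+2\sum_{i\ge1}\tau^i\operatorname{tr}U^i\Big).$$
Since $\mathbb E_0\operatorname{tr}U^i\in\{0,1\}$ for $1\le i\le d/2$ [DE01], the right side has mean at most $16d/\sqrt\gamma\le16m/\gamma$. It is thus at most $3200m/\gamma$ with probability at least $0.995$. Now (5.8) with $B=(H+\gamma I)^{-1/2}$ gives $\|Z_lB\|\le60\sqrt{m/\gamma}$, which is (5.6). ∎

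## 6. A lower bound for all algorithms

In this section we assume that, for a sufficiently large absolute constant $C$,
$$\eta\le(C\ell)^{-C}\qquad\text{and}\qquad n\ge\eta^{-C}.\tag{6.1}$$
Let $k=\lceil C_1\ell\rceil$, where the large constant $C_1$ is chosen before the constant in (6.1). Put $\varepsilon'=k^4\varepsilon$, $\gamma=3k^4\eta$, and
$$K=200k^3,\quad\kappa=\sqrt{\gamma/k},\quad\omega=\sqrt{\gamma(\varepsilon'+\gamma)},\quad M=\lfloor1/\omega\rfloor,\quad d=\lfloor\sqrt n\rfloor.\tag{6.2}$$
By (6.1), $\gamma\le k^{-20}$ and Corollary 5.4 applies. We work on its events of probability $0.99$.

The matrix we construct has one block modeled on the differentiation operator, whose pseudospectra are half-planes [TE05]. It has $M$ further blocks whose pseudospectra are disks almost touching the imaginary axis. Near the $l$th disk, the position of the pseudospectral boundary is sensitive to $Y_l$.

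Let $h=1/(2k^3)$, define $L>0$ by $\varepsilon'(\cosh L-1)=k$, and let $\mathcal G=h\mathbb Z\cap[-L,L]$. Then $e^L\le4/\varepsilon$, $h\le L\le k$, and $|\mathcal G|\le5k^4$. For functions on $\mathcal G$, extended by zero, let $\Delta$ be the central difference approximation to $d/dt$ of order $2k$:
$$(\Delta f)(t)=\sum_{0<|i|\le k}\frac{(-1)^{i+1}(k!)^2}{ih\,(k-i)!\,(k+i)!}\,f(t+ih).$$
This matrix is skew-symmetric, and its $i$th coefficient has modulus at most $1/(|i|h)$.

Put $\chi(t)=\operatorname{sech}(t/2)$ and $\lambda_l=\mathbf i\,l\omega-\varepsilon'-\gamma$. We define $A'$ on vectors $x=(x_0,\dots,x_M)$, with $x_0:\mathcal G\to\mathbb C^d$ and $x_l:\mathcal G\to\mathbb C^m$, by writing $\xi=e^{t/2}x_0$ and setting
$$\begin{aligned}
(A'x)_0&=e^{-t/2}\Big[\big(\Delta-\varepsilon'\cosh t-\chi^2(H+\gamma I)\big)\xi+\kappa\chi\sum_{l=1}^MY_l^Tx_l\Big],\\
(A'x)_l&=\lambda_lx_l+\kappa\chi Y_l\xi .
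\end{aligned}\tag{6.3}$$
Since $e^{\pm t/2}\chi\le2$ and $\kappa^2M\le1$,
$$\|A'+\varepsilon'I\|\le8k^3(1+\log k)+k+C\le k^4.\tag{6.4}$$

We also need an estimate for the distances $\delta_l=|z-\lambda_l|-\varepsilon'$ from a point $z$ to the disks. Suppose that
$$|z-\lambda_l|^2\ge(\varepsilon'+\gamma)^2+(\nu_l\omega)^2,\quad\text{where the $i$th smallest $\nu_l$ is at least }(i-1)/18.\tag{6.5}$$
This holds whenever $\operatorname{Re}z\ge0$. Using $\omega\le\varepsilon'+\gamma$, we obtain $\delta_l\ge\gamma\big(1+\nu_l^2/(2+\nu_l)\big)\ge\gamma(1+\nu_l)/2$. Hence
$$\kappa^2\sum_{l=1}^M\frac1{\delta_l}\le\frac{36\log(M+1)}k\le\frac1{10}.\tag{6.6}$$

**LEMMA 6.1.** *If* (5.6) *holds, then $\alpha_{\varepsilon'}(A')\le0$.*

*Proof.* Let $\operatorname{Re}z\ge0$, $x\ne0$, and $y=(zI-A')x$. Put $\mathcal E=\langle\chi\xi,(H+\gamma I)\chi\xi\rangle$, so that $\|\chi Y_l\xi\|\le\sqrt{\mathcal E}$ by (5.6). We have
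$$\|y_0\|^2\ge2\varepsilon'\operatorname{Re}\langle e^{t/2}\xi,y_0\rangle-\varepsilon'^2\|e^{t/2}\xi\|^2,\qquad2\langle\xi,\xi\cosh t\rangle=\|e^{t/2}\xi\|^2+\|x_0\|^2.$$
As $\Delta$ is skew-symmetric, these relations and (6.3) give
$$\frac{\|y_0\|^2-\varepsilon'^2\|x_0\|^2}{2\varepsilon'}\ge\mathcal E-\kappa\sqrt{\mathcal E}\sum_l\|x_l\|.$$
For $l\ge1$,
$$\frac{\|y_l\|^2-\varepsilon'^2\|x_l\|^2}{2\varepsilon'}\ge\|x_l\|\big(\|y_l\|-\varepsilon'\|x_l\|\big)\ge\delta_l\|x_l\|^2-\kappa\sqrt{\mathcal E}\,\|x_l\|.$$
Adding these inequalities, we find
$$\frac{\|y\|^2-\varepsilon'^2\|x\|^2}{2\varepsilon'}\ge\mathcal E\Big(1-\kappa^2\sum_l\frac1{\delta_l}\Big)+\sum_l\delta_l\Big(\|x_l\|-\frac{\kappa\sqrt{\mathcal E}}{\delta_l}\Big)^2.$$
By (6.6) the right side is positive, so $z\notin\Lambda_{\varepsilon'}(A')$. ∎

**LEMMA 6.2.** *If* (5.7) *holds, then $z=\gamma+\mathbf i\,j\omega$ belongs to $\Lambda_{\varepsilon'}(A')$.*

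*Proof.* Put $\mu_l=z-\lambda_l-\varepsilon'=2\gamma+\mathbf i(j-l)\omega$ and
$$B=\kappa^2\sum_l\mu_l^{-1}Y_l^TY_l-H-\gamma I.$$
We have $\operatorname{Re}\mu_l>0$, $\mu_j=2\gamma$, and $|\mu_l|\ge\delta_l$. Therefore (5.7), (6.6), and $\|Y_l\|^2\le\sqrt\gamma$ give
$$\|B\|\le1,\qquad\operatorname{Re}v^*Bv\ge99k^2\gamma,\qquad\|Bv\|,\ \|B^*v\|\le\sqrt K\gamma^{3/4}.$$
For real $|s|\le2$, the exponential series gives $\|e^{sB}v-v\|\le C|s|\|Bv\|$ and $|v^*e^{sB}v-1-sv^*Bv|\le Cs^2\|B^*v\|\|Bv\|$. Thus
$$\|e^{sB}v\|^2=1+2s\operatorname{Re}v^*Bv+O(s^2K\gamma^{3/2}),$$
and consequently
$$\|e^{sB}v\|^2\ge1+100k^2\gamma s,\qquad\|e^{-sB}v\|^2\le1\qquad(0\le s\le2).\tag{6.7}$$

Let $s(t)=2\tanh(t/2)$, so that $s'=\chi^2$, and define
$$\xi(t)=\exp\big(zt-\varepsilon'(\cosh t-1)\big)\,e^{-s(t)B}v .$$
Then $\xi'=(z-\varepsilon'\sinh t-\chi^2B)\xi$. On $\mathcal G$, set $x_0=e^{-t/2}\xi$ and $x_l=\kappa\mu_l^{-1}\chi Y_l\xi$. By (6.3), the vector $y=(zI-A')x$ satisfies
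$$y_l=\varepsilon'x_l\quad(l\ge1),\qquad y_0=\varepsilon'e^{t/2}\xi+e^{-t/2}(\xi'-\Delta\xi).$$
It remains to show that $\|y_0\|\le\varepsilon'\|x_0\|$.

For $0\le t\le L$ we have $t\le(1+t/2)s(t)\le ks(t)$. Hence (6.7) implies
$$\|\xi(-t)\|^2-\|\xi(t)\|^2\ge\gamma s(t)\,e^{-2\varepsilon'(\cosh t-1)}.$$
Keeping only the term $t=h$ in the following sum, we obtain
$$\|x_0\|^2-\|e^{t/2}\xi\|^2=2\sum_{t\in\mathcal G,\ t>0}\sinh t\,\big(\|\xi(-t)\|^2-\|\xi(t)\|^2\big)\ge c\gamma h^2.\tag{6.8}$$

We next bound the discretization error. Because $\varepsilon'\le k^4$, the function $\xi$ is analytic and bounded by an absolute constant on the rectangle $|\operatorname{Re}t|\le L+1$, $|\operatorname{Im}t|\le k^{-2}$. The error of the central difference formula is at most $(k!)^2h^{2k}\max\|\xi^{(2k+1)}\|/(2k+1)!$. By Cauchy's estimate this is at most $Ck^24^{-k}$. The values of $\xi$ that $\Delta$ replaces by zero have norm at most $Ce^{-k}$, by the choice of $L$. Thus $\|\xi'(t)-(\Delta\xi)(t)\|\le Ck^4e^{-k}$ on $\mathcal G$.

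Using $e^L\le4/\varepsilon$, $|\mathcal G|\le5k^4$, and (6.8), we conclude that
$$\|y_0\|^2\le\varepsilon'^2\|x_0\|^2-c\,\varepsilon'^2\gamma h^2+Ck^{12}e^{-k}/\varepsilon .$$
Since $\varepsilon'^2\gamma h^2\ge\varepsilon^2\eta$ and $k\ge C_1\ell$, the negative term dominates the last one for large $C_1$. ∎

**THEOREM 6.3.** *Let $\varepsilon,\eta\in(0,1]$ and $n$ satisfy* (6.1). *Suppose that a randomized adaptive algorithm approximates $\alpha_\varepsilon(A)$ to within $\eta$, with probability at least $2/3$, for every $A\in\mathbb C^{n\times n}$ with $\|A\|\le1$. Then its worst-case number of products is at least*
$$\frac{c}{\ell^{16}}\,\frac{\log n}{\eta\sqrt{\varepsilon+\eta}}.\tag{6.9}$$

*Proof.* The order of $A'$ is at most $5k^4(M+1)d\le n$. Let $A$ be the matrix $k^{-4}(A'+\varepsilon'I)\oplus(-I)$ of order $n$. By (6.4) and the two lemmas, with probability at least $0.99$ we have $\|A\|\le1$ and
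$$\alpha_\varepsilon(A)\le\varepsilon\ \text{ under }\mathbb P_0,\qquad\alpha_\varepsilon(A)\ge\varepsilon+3\eta\ \text{ under }\mathbb P_j,\ j\ge1.$$
Run the algorithm on $A$, cutting it off at its worst-case product count. Output $0$ if its answer is below $\varepsilon+3\eta/2$. This test is correct with probability at least $0.66$ under every $\mathbb P_j$.

One product with $A$ or $A^*$ takes at most $5k^4$ products with each of $H,Y_l,Y_l^T$. By Corollary 5.4, the algorithm therefore uses at least $cM\log d/(k^4K^2\sqrt\gamma)$ products. Since $M\ge ck^{-4}/\sqrt{\eta(\varepsilon+\eta)}$, this gives (6.9). ∎

## 7. The pseudospectral radius

Define Algorithm GPSR by making two changes in Algorithm GPSA. The initial interval is $[\varepsilon,2]$, and both $L_r$ and $\widetilde L_r$ are replaced by $rI-S\otimes A$. A solve with this matrix or its adjoint takes $N-1$ products.

**THEOREM 7.1.** *Theorem 4.2 holds for $\rho_\varepsilon$ and Algorithm GPSR.*

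*Proof.* We need only the analogue of Theorem 4.1. Now $L_r^{-1}=F(S)$ with $F(\zeta)=(rI-\zeta A)^{-1}=\zeta^{-1}R(r/\zeta)$. Part (i) follows from Lemma 2.1 and $\rho_\varepsilon\le2$.

For (ii), put $\delta=\rho_\varepsilon-r\ge\eta$. Multiplying $A$ by a unimodular scalar changes $L_r$ by a unitary similarity. We may therefore assume that $\lambda=\rho_\varepsilon$ lies in $\Lambda_\varepsilon(A)$. It is then a rightmost point, and Theorem 2.3 applies.

If $\delta\ge\varepsilon/4$, use (4.2) with $\zeta_0=r/\lambda\le1-\delta/2$. Then
$$L_r(\psi\otimes v)=\lambda\zeta_0^Ne_1\otimes v+\varepsilon S\psi\otimes u,$$
and (ii) follows as before.

Let $\delta<\varepsilon/4$. Lemma 2.1 gives $|g(z)|\le\lambda/z$ for real $z\ge\lambda$, so $s=-g'(\lambda)\ge1/2$. For $z=r/\zeta$ with $|\zeta|=1$, put $x=r-\operatorname{Re}z$. Then $0\le x\le|\zeta-1|^2$ and $|z-\lambda|^2\le\delta^2+4x$. We claim that
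$$\operatorname{Re}g(z)\ge1+s\,(\delta/2-32x/\varepsilon).$$
For $x\le\varepsilon/4$ this follows from (2.2). For $x>\varepsilon/4$ the right side is below $-2$, while $|g(z)|\le4/3$ by (2.1).

Take the window (4.3) with $\zeta_0=1$. Since $N\ge40/\sqrt{\varepsilon\eta}$, the claim gives $\operatorname{Re}\int g(r/\zeta)|\psi|^2\ge\|\psi\|^2$. Now (4.1) with $\varphi=\zeta\psi$ gives $\varepsilon\|L_r^{-1}\|\ge1$. ∎

For the lower bound, a Jordan block takes the place of the differentiation operator.

**THEOREM 7.2.** *Theorem 6.3 holds for $\rho_\varepsilon$, under the same hypotheses.*

*Proof.* Use (6.2) with $\varepsilon'=\varepsilon$ and $\gamma=3\eta$. Let $J$ be half the lower shift of order $k$, and put $\rho=\rho_\varepsilon(J)$. The vector $(2^t)_{t=1}^k$ shows that $\sigma_{\min}(I/4-J)\le2^{-k}$, so $1/5\le\rho-\varepsilon\le1/2$.

The set $\Lambda_\varepsilon(J)$ is rotation invariant and $(\rho I-J)^{-1}$ is entrywise nonnegative. By the Perron–Frobenius theorem there are positive unit vectors $a,b$ with $(\rho I-J)a=\varepsilon b$ and $(\rho I-J)^Tb=\varepsilon a$. Put $c_t=a_{t-1}b_t/2$, with $c_1=c_{k+1}=0$. Then
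$$\rho a_tb_t=c_t+\varepsilon b_t^2=c_{t+1}+\varepsilon a_t^2.\tag{7.1}$$

Choose $\tau$ to maximize $c_t$. By (7.1), $(a_t-b_t)^2\le|a_t^2-b_t^2|\le c_\tau/\varepsilon$. Hence $kc_\tau\ge\sum_tc_t=\rho\,a^Tb-\varepsilon\ge1/5-kc_\tau/\varepsilon$, and so
$$\sum_{t\ge\tau}(a_t^2-b_t^2)=\frac{c_\tau}\varepsilon\ge\frac1{10k}.\tag{7.2}$$
Maximality also gives $a_\tau\ge b_\tau$ and $b_{\tau-1}\ge a_{\tau-1}$. The singular vector equations then imply $2/5\le a_{\tau-1}/b_\tau\le5/2$, so $a_{\tau-1}^2+b_\tau^2\le6c_\tau$.

Put $\zeta_l=e^{\mathbf il\omega}$ and $\lambda_l=(\rho-\varepsilon-\gamma)\zeta_l$. Define $A$ on vectors with components $x_1,\dots,x_k\in\mathbb C^d$ and $x_1',\dots,x_M'\in\mathbb C^m$ by setting $x_0=0$ and
$$\begin{aligned}
(Ax)_t&=\tfrac12x_{t-1}\qquad(t\ne\tau),\\
(Ax)_\tau&=\tfrac12(I-H-\gamma I)x_{\tau-1}+\kappa\sum_l\zeta_lY_l^Tx_l',\\
(Ax)_l'&=\lambda_lx_l'+\kappa Y_lx_{\tau-1}.
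\end{aligned}$$
Then $\|A\|\le3/4$. If $|z|\ge\rho$ and $\phi$ is the angle between $z$ and $\zeta_l$, then $|z-\lambda_l|^2\ge(\varepsilon+\gamma)^2+(\phi/9)^2$. Thus (6.5) and (6.6) hold.

Suppose that (5.6) holds. Let $|z|>\rho$, $x\neq0$, and $y=(zI-A)x$. Write $x_t=a_tp_t$ and $\mathcal E=\sum_{t=\tau-1}^{\tau}p_t^*(H+\gamma I)p_t$. We use (7.1), the inequalities
$$\|y_t\|^2\ge2\varepsilon b_t\operatorname{Re}\big\langle\tfrac z{|z|}p_t,y_t\big\rangle-\varepsilon^2b_t^2\|p_t\|^2,\qquad2|p_\tau^*(I-H-\gamma I)p_{\tau-1}|\le\|p_\tau\|^2+\|p_{\tau-1}\|^2-\mathcal E,$$
and the estimate for the remaining components from Lemma 6.1. They give
$$\frac{\|y\|^2-\varepsilon^2\|x\|^2}\varepsilon\ge2(|z|-\rho)\sum_ta_tb_t\|p_t\|^2+c_\tau\mathcal E+2\sum_l\Big(\delta_l\|x_l'\|^2-\kappa\sqrt{6c_\tau\mathcal E}\,\|x_l'\|\Big).$$
Completing the squares and using (6.6) shows that the right side is positive. Hence $\rho_\varepsilon(A)\le\rho$.

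Suppose instead that (5.7) holds. Put $z=(\rho+\gamma)\zeta_j$, $\mu_l=z-\lambda_l-\varepsilon\zeta_l$, and
$$G=I-H-\gamma I+2\kappa^2\sum_l\zeta_l\mu_l^{-1}Y_l^TY_l .$$
Since $\mu_j=2\gamma\zeta_j$ and $|\mu_l|\ge\delta_l$, we have $\operatorname{Re}v^*Gv\ge1+100k^2\gamma$. Thus $\sigma=\|Gv\|^2-1\ge200k^2\gamma$.

Let $v_t=v$ for $t<\tau$ and $v_t=Gv$ for $t\ge\tau$. Set $x_t=(\rho/z)^ta_tv_t$ and $x_l'=\kappa\mu_l^{-1}Y_lx_{\tau-1}$. Then $y=(zI-A)x$ has components $y_t=\varepsilon(\rho/z)^{t-1}b_tv_t$ and $y_l'=\varepsilon\zeta_lx_l'$. Since $|\rho/z|^{2k}\ge1-10k\gamma$, (7.2) gives
$$\|x\|^2-\varepsilon^{-2}\|y\|^2\ge\frac\sigma{10k}-10k\gamma(1+\sigma)\ge0.$$
Hence $\rho_\varepsilon(A)\ge\rho+3\eta$. Pad $A$ with zeros to order $n$ and conclude as in Theorem 6.3. ∎

We can now compare the pseudospectral radius with the spectral radius on a common class of matrices.

**COROLLARY 7.3.** *Let $\varepsilon=\eta$ and assume* (6.1). *Consider the diagonalizable matrices with $\|A\|\le1$ and eigenvector condition number at most $n^3$. On this class, with success probability $2/3$, the spectral radius can be approximated to within $\eta$ by $C\eta^{-1}\log n$ products, whereas $\rho_\varepsilon$ requires $c\ell^{-16}\eta^{-3/2}\log n$ products.*

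*Proof.* Let $\rho$ be the spectral radius and $x$ a uniformly random complex unit vector. Pairing with a dominant left eigenvector shows that $\rho^t/n\le\|A^tx\|\le n^3\rho^t$ with probability at least $1-1/n$. So $\|A^tx\|^{1/t}$ has the required accuracy for $t=\lceil C\eta^{-1}\log n\rceil$.

For the lower bound, add $\nu X$ to the matrix of Theorem 7.2, where $\nu=\varepsilon\eta/40$ and $X$ is a known matrix with independent complex Gaussian entries of variance $1/n$. With probability at least $1-12/n$, we have $\|X\|\le4$ and the sum has eigenvector condition number at most $n^2/\nu\le n^3$ [BGKS23, Theorem 1.4]. By Lemma 2.1, $\rho_\varepsilon$ changes by at most $\eta/5$. The two cases remain more than $2\eta$ apart, so Corollary 5.4 applies as before. ∎

## 8. Conclusions and future work

In the range (6.1), formula (1.1) gives the number of products needed to approximate the pseudospectral abscissa or radius globally. Since the new algorithms bracket the global value with high probability, they can also be used to check the result of a fast local method, such as that of [GO11], without a dense decomposition.

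Several questions remain. The powers of $\ell$ in (4.5) and (6.9) do not match, and the lower bound does not cover values of ε that are exponentially small in $1/\eta$. Our analysis is for exact arithmetic, and we have not studied rounding errors or practical performance. Finally, the lower bound counts products only. The complexity of the problem when shifted linear solves are also available is still to be determined.
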